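# The Swapping Problem with Bounded Storage

Claude

*Autonomous unpublished manuscript*

In the swapping problem, a vehicle that holds one object rearranges objects among $n$ points of a metric space. It can shorten its route by dropping objects on the way and collecting them later. We ask how much of this saving survives when at most $k$ dropped objects may be waiting at any one time. We prove that the worst-case ratio of the restricted optimum to the unrestricted one, over all metrics and any number of object types, is

$$\max\left\{2-\frac{k}{\log_2 n},\ \ \frac53-\frac{4k}{n},\ \ \frac32-\frac kn,\ \ 1\right\}+O\!\left(\frac1{\log n}\right),$$

uniformly in $k$. Storage for $\frac13\log_2 n+O(1)$ objects is necessary and sufficient to guarantee the ratio $5/3$, whereas every smaller constant ratio requires storage linear in $n$. The upper bounds come from a polynomial algorithm that converts any given route. We also show that when drops are allowed anywhere in the Euclidean plane, they can be confined, at no cost, to the given points and the crossings of segments joining them.

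## 1. INTRODUCTION

Let $V$ be a set of at most $n$ vertices, with symmetric nonnegative lengths $c_{uv}$ satisfying the triangle inequality. Distinct vertices may be at distance zero. Each vertex initially holds at most one object and requests at most one object of a specified type. For every type, supply equals demand. Each type is declared either *droppable* or not, and one vertex is the *depot*.

A *route* is a closed walk from the depot, each edge of which carries at most one object. That object must be at the tail of the edge when the edge is traversed, and at the end all requests must be met. An edge carrying nothing is a *deadheading*. The *swapping problem* of Anily and Hassin [3] asks for a shortest route. We denote its length by $OPT$ and assume $OPT>0$.

Dropped objects may accumulate along a route, and each of them needs a pallet, a guard, or a similar resource until the vehicle returns. We follow objects individually, and say that an object is *stored* during an edge $e$ if it is carried on some earlier edge and on some later edge, but not on $e$. Thus an object is not counted before its first move or after its last. Only objects of droppable types may be stored.

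A *$k$-route* stores at most $k$ objects during each edge, and $OPT_k$ is the length of a shortest $k$-route. The 0-routes are the routes without drops. A 1-route may make any number of drops, one at a time.

**Example 1.1.** *Take the distances of a tree with unit edges $(1,3)$, $(2,3)$, $(3,5)$, $(4,5)$ and an edge $(5,6)$ of length zero. The six objects are of different droppable types, and the pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$ must exchange their objects. The depot is $1$. The route $1-3-5-6-5-4-3-2-1$ has length $8$. It drops the object from $1$ at vertex $3$ and the object from $3$ at vertex $5$, so both are stored during the exchange between $5$ and $6$. Either drop can be avoided by an empty trip of length $2$. In fact $OPT_2=8$, $OPT_1=10$, and $OPT_0=12$ (see Example 3.6).*

We study the quantity

$$\rho(n,k)=\sup \frac{OPT_k}{OPT},$$

where the supremum is over all instances with at most $n$ vertices. Throughout, $n\ge6$ and $k\ge0$ are integers, and logarithms are to base 2. Our main result, Theorem 3.8, is that

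$$\rho(n,k)=\max\left\{2-\frac{k}{\log n},\ \frac53-\frac{4k}{n},\ \frac32-\frac kn,\ 1\right\}+O\!\left(\frac1{\log n}\right) \tag{1.1}$$

uniformly in $k$. In two ranges of the parameters we obtain the exact value.

By (1.1), the first $\frac13\log n$ units of storage bring the ratio down from 2 to $5/3$. Further storage then has asymptotically no effect on the worst case until it holds a constant fraction of all the objects. The upper bounds hold for any mixture of droppable and nondroppable types. The lower bounds use instances in which every object has its own droppable type. For tree metrics, the constant $5/3$ is replaced by $3/2$ (Theorem 3.10).

Earlier comparisons concern routes with no drops and routes with unlimited drops. The bound $OPT_0\le2\,OPT$ is implicit in [3]: use an optimal tour in the proof of their Theorem 3.5. For vehicles of larger capacity, the corresponding gap is studied by Gupta et al. [9] for distinct objects and by He and Zhang [11] for identical ones. The swapping problem on lines and trees is treated by Anily, Gendreau, and Laporte [1, 2].

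The closest intermediate model is the semi-preemptive routing of Räbiger and Schrader [14] and Krumke et al. [13]. They limit the total number of reloads or reload stations, and give algorithms for paths, cycles, and trees. The number of objects stored simultaneously appears in robotics as the "running buffer" of Gao, Feng, and Yu [8]. There it is forced by collisions between objects and determines feasibility. We know of no earlier analysis of $\rho(n,k)$ as a function of $k$. In spirit, the question resembles the $k$-Steiner ratio of Borchers and Du [6].

## 2. ROUNDS AND CALLS

We first show that the drops of a route can be nested. Tree representations of this kind are known for the preemptive stacker crane problem; see Atallah and Kosaraju [4], Frederickson and Guan [7], and Kerivin et al. [12]. We prove the version needed here. For convenience, walks may contain loops of length zero. Deleting a loop increases neither length nor storage.

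**Definition 2.1.** *A **leg** is a walk $s,p_1,\dots,p_r,t$, with $r\ge0$ and $s\ne t$, along which one object is carried from its initial position to its final one. The vertices $p_i$ are its **stops**. If the object is not droppable, then $r=0$.*

*A **round** is a closed walk composed of deadheadings and at least one leg. Its starting vertex is its **base**.*

*A **plan** is a rooted tree of rounds with the following properties:*

*(i) The root is based at the depot.*

*(ii) The children of each round correspond one-to-one to its stops, and each child is based at its stop.*

*(iii) Different legs carry different objects, and performing all the legs produces the requested final state.*

The length of a plan is the total length of its rounds. A plan gives a route of the same length: follow the root, and at each stop drop the object, perform the child recursively, and reload the object.

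**Theorem 2.2.** *Every route can be transformed in polynomial time into a plan of no greater length, with at most $n/2$ rounds and with distinct bases.*

*Proof.* If an object ends where it began, leave it in place and turn its edges into deadheadings. Next, replace each maximal sequence of consecutive edges carrying the same object by a single edge. Call the resulting route $R$. A nondroppable object is now carried on at most one edge, so the edges carrying any moved object form a leg.

Let $H$ be the directed multigraph formed by the deadheadings of $R$ and one arc $(s,t)$ for each leg from $s$ to $t$. Since $R$ is closed, indegree equals outdegree at every vertex of $H$. Hence each component of $H$ is Eulerian. The first edge of $R$ is a deadheading or begins a leg, so the depot belongs to $H$. Its component will be the root, with the depot as base.

Let $K$ be another component. Let $e$ be the first edge of $R$ whose head lies in $K$, and call this head $p$. No vertex of $K$ is visited earlier, so $e$ is not a deadheading. It therefore belongs to a leg from some $s$ to some $t$. The vertices $s,t$ lie in one component $K'$, which $R$ visits before $K$. In particular $K'\ne K$ and $p\ne t$, so $e$ ends at a stop of this leg. Make $K$ a child of $K'$, with base $p$, and associate it with this stop.

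Parents are first visited before their children, so these choices define a tree. Different components receive different stops and bases.

Traverse each component by an Euler tour from its base, and expand the arcs back into legs. A component without legs has no children. It is not the root, since some object moves, and we delete it. Finally, shortcut every stop that has no child. The result is a plan no longer than $R$. The remaining components are vertex-disjoint and each contains the two ends of a leg, so there are at most $n/2$ of them. ■

To save storage, we shall perform some rounds in other ways. A *service* of a round $C$ is a closed walk from its base that takes each object of $C$ to its destination on consecutive edges. It also specifies, for each child of $C$, one moment at which the vehicle is at the base of that child. This moment is the *call* to the child. A call is *interrupting* if it lies between two edges carrying the same object, and *free* otherwise. The round itself is a service in which all calls are interrupting.

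Choose a service for every round, and recursively insert the service of each child at its call. This gives a route. During an edge of the service of $C$, only objects of proper ancestors of $C$ can be stored. Each such ancestor contributes one object if its call toward $C$ is interrupting, and none otherwise. Therefore:

**Remark 2.3.** *If every path from the root of the plan contains at most $k$ interrupting calls, then the resulting route is a $k$-route.*

The next lemma bounds the price $h$ of freeing one call and the price $g$ of freeing all calls. The inequality $2h+g\le2L$, which ties the two prices together, is what makes the final bounds tight.

**Lemma 2.4.** *Let $C$ be a round of length $L$ with a designated child. There are numbers $h,g$ satisfying*

$$0\le h\le g\le L,\qquad 2h+g\le 2L, \tag{2.1}$$

*for which the following services can be constructed:*

*(i) one of length at most $L+h$ in which the call to the designated child is free;*

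*(ii) one of length at most $L+g$ in which all calls are free.*

*In particular, $h\le 2L/3$. Moreover, $h\le L/2$ if $C$ has at most two children, or if every leg of $C$ is a shortest path.*

*Proof.* Let the designated child be based at the stop $p$ of a leg from $s$ to $t$. Let $x$ and $y$ be the lengths of the parts of this leg before and after $p$, and let $z=L-x-y$. The rest of the round, read cyclically, leads from $t$ to $s$. Hence $c_{st}\le z$.

For (ii), first traverse $C$ with all its stops omitted, and deliver its objects. This costs at most $L$, and also at most $z+c_{st}\le2z$. Then traverse $C$ empty and make all the calls. We may thus take $g=\min\{L,2z\}$.

For (i), we may use the service just described. We may instead follow $C$ and make the designated call on an additional empty trip to $p$ and back, either from $s$ before the leg or from $t$ after it. These trips cost at most $2x$ and $2y$, respectively. Thus $h=\min\{g,2x,2y\}$ is admissible. Since $h\le x+y$ and $g\le2z$, we obtain (2.1), and hence $3h\le2L$. If the leg is a shortest path, then $x+y=c_{st}\le z$, so $h\le L/2$.

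Suppose finally that $C$ has at most two children. Then $p$ is the last or the first stop of its leg.

If $p$ is the last stop, replace the leg as follows. Travel empty along it from $s$ to $p$, making all its calls. Return directly to $s$, and carry the object directly to $t$. This service has length at most $2x+2z=L+(L-2y)$. One of $2y$ and $L-2y$ is at most $L/2$.

If $p$ is the first stop, carry the object directly to $t$. Then go empty to $p$ and follow the leg to $t$, making all its calls. The length is at most $2y+2z=L+(L-2x)$, and one of $2x$ and $L-2x$ is at most $L/2$.

In both cases we may replace $h$ by $\min\{h,L/2\}$, which preserves (2.1). ■

## 3. WORST-CASE BOUNDS

We now decide which calls to free. The algorithm combines two familiar ideas: giving preference to the child with the largest subtree, as in Sleator and Tarjan [15], and shifting the boundaries between levels, as in Baker [5].

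The *size* $N(C)$ of a round is the number of rounds in its subtree, including itself. We list the children of $C$ as $C_1,C_2,\dots$ in nonincreasing order of size, and always designate $C_1$ in Lemma 2.4.

**Algorithm 3.1.** *The input is a route, an integer $k$, and a nondecreasing function $\psi:\{1,\dots,\lfloor n/2\rfloor\}\to[0,k]$.*

3.1.1. Transform the route into a plan by Theorem 2.2.

3.1.2. For $\theta\in[0,1)$, give each round $C$ the *level* $\lfloor\psi(N(C))+\theta\rfloor$.

3.1.3. For each round $C$, count the children whose level equals that of $C$. If there are none, use $C$ itself as its service. If there is exactly one, it is $C_1$; use service (i) of Lemma 2.4. If there are more, use service (ii).

3.1.4. Return the shortest route obtained over all $\theta$.

The levels change at no more than $n/2$ values of $\theta$. The algorithm is therefore polynomial for the functions $\psi$ used below. We write $u^+=\max\{u,0\}$.

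**Lemma 3.2.** *Algorithm 3.1 returns a $k$-route. For a round $C$ of length $L$, put*

$$q_i=\bigl(1-\psi(N(C))+\psi(N(C_i))\bigr)^+\qquad(i=1,2),$$

*with $q_i=0$ if $C_i$ does not exist. Put $\Delta=(q_1-q_2)h+q_2g$, with $\Delta=0$ if $C$ has no children. The length of the returned route is at most the sum of $L+\Delta$ over all rounds, and*

$$\Delta\le\max\left\{\frac{2q_1}3,\ \frac{q_1+q_2}2\right\}L. \tag{3.1}$$

*Proof.* Levels belong to $\{0,\dots,k\}$ and do not increase from parent to child. Step 3.1.3 makes every call to a child of the same level free. Remark 2.3 now shows that each $\theta$ gives a $k$-route.

Choose $\theta$ uniformly at random. Then $q_i$ is the probability that $C_i$ has the same level as $C$, and this event for $C_2$ implies the event for $C_1$. Services (i) and (ii) are therefore used with probabilities $q_1-q_2$ and $q_2$. The expected length of the service of $C$ is at most $L+\Delta$, and the best $\theta$ is at least as good as the average.

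Finally, $\Delta$ is linear in $(h,g)$ with nonnegative coefficients. The polygon (2.1) has vertices $(0,0)$, $(0,L)$, $(2L/3,2L/3)$, and $(L/2,L)$. The maximum is attained at one of the last two, which gives (3.1). ■

From now on, let

$$D=\log\frac{n+2}{4}.$$

**Theorem 3.3.** *Any route of length $\Lambda$ can be converted in polynomial time into a $k$-route of length at most $r\Lambda$, for each of the following values of $r$:*

*(i) for every $k$,*

$$r=\max\left\{2-\frac kD,\ \frac53\right\};$$

*(ii) for $k\ge D$,*

$$r=\max\left\{\frac53-\frac{4(k-D)}{n-2},\ \frac32-\frac{k-D}{n-2},\ 1\right\};$$

*(iii) for $k\ge(n-2)/6$,*

$$r=\max\left\{\frac32-\frac{k}{n-2},\ 1\right\}.$$

*In each case, $\rho(n,k)\le r$.*

*Proof.* It suffices to choose $\psi$ so that $\Delta\le(r-1)L$ for every round. Consider a round of size $N$ with $j\ge1$ children, of sizes $N_1\ge N_2\ge\cdots$. Counting the round itself and its other children gives

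$$N-N_1\ge j. \tag{3.2}$$

Let $\varphi(N)=\log\frac{N+1}2$, so that $0\le\varphi\le D$ on the domain of $\psi$. If $j\ge2$, then

$$N+1\ge(N_1+1)+(N_2+1)\ge2\sqrt{(N_1+1)(N_2+1)}.$$

Consequently,

$$2\varphi(N)-\varphi(N_1)-\varphi(N_2)\ge2\quad\text{and}\quad\varphi(N)-\varphi(N_2)\ge1. \tag{3.3}$$

(i) Take $\psi=(k/D)\varphi$. If $q_2=0$, then $\Delta\le h\le2L/3$. Otherwise $q_1\ge q_2>0$, and (3.3) gives $q_1+q_2\le2-2k/D$. The bound follows from (3.1).

(ii) Take $\psi(N)=\varphi(N)+\beta(N-1)$, where $\beta=2(k-D)/(n-2)$. By (3.3), $q_2=0$. By (3.2),

$$\Delta=q_1h\le(1-j\beta)^+h.$$

For $j\le2$, Lemma 2.4 gives $\Delta\le\frac12(1-\beta)^+L$. For $j\ge3$, it gives $\Delta\le\frac23(1-3\beta)^+L$. These are the required bounds.

(iii) Take $\psi(N)=\beta(N-1)$, where $\beta=2k/(n-2)\ge\frac13$. Again $q_1\le(1-j\beta)^+$. If $j=1$, then $\Delta=q_1h\le\frac12(1-\beta)^+L$. If $j=2$, then

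$$\Delta\le q_1L\le(1-2\beta)^+L\le\tfrac12(1-\beta)^+L.$$

If $j\ge3$, then $q_1=q_2=0$ and $\Delta=0$. ■

We next show that each term in these bounds is needed. The lower bounds apply to all $k$-routes, whether or not their drops are nested. They come from three versions of one construction.

A *cell* is a path or cycle with edges of equal length, on which two points $s,t$, two edges apart, are marked. A *knot* is a single edge of length zero with marked ends $s,t$. Start with a root cell. Attach further cells and knots one at a time, by identifying the point $s$ of the new piece with an unmarked point of an existing cell. At most one piece is attached at each point.

Let $V$ consist of the marked points of all pieces, with the shortest-path distances of the resulting graph. The two marked points of each piece must exchange their objects. All objects have different droppable types, and the depot is the point $s$ of the root. A knot is *beyond* a point $p$ of a cell if it is the piece attached at $p$ or a descendant of that piece. The cell is then *above* the knot.

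Fix a $k$-route $R$. For every knot $X$, let $e_X$ be the first edge of $R$ carrying an object of $X$. A cell above $X$ is *idle for $X$* if neither of its objects is stored during $e_X$. All but at most $k$ of the cells above $X$ are idle for $X$.

Expand each edge of $R$ into a shortest path of the graph. The edges that lie in a given cell $Q$, taken in order, form a closed walk in $Q$ from its point $s$. We call this walk the *trace* on $Q$. The length of $R$ is the sum of the lengths of the traces.

**Lemma 3.4.** *Each of the two objects of a cell $Q$ is carried on at least two edges of the trace on $Q$. If $Q$ is idle for a knot beyond its point $p$, then the trace also contains a subwalk that starts and ends in $\{s,t\}$, passes through $p$, and carries neither object of $Q$.*

*Proof.* Every path between $s$ and $t$ uses at least two edges of $Q$, which proves the first statement.

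Suppose that $Q$ is idle for a knot $X$ beyond $p$. Neither object of $Q$ is carried or stored during $e_X$. Hence each of them is moved entirely before $e_X$ or entirely after it. Consider the maximal part of $R$ that contains $e_X$ and carries neither object.

This part begins at the start of $R$ or just after the final delivery of an object of $Q$. It ends at the end of $R$ or just before the first move of such an object. At all these moments the trace is at $s$ or $t$. Since $e_X$ starts in $X$, the trace passes through $p$ in between. ■

**Example 3.5** (a binary tree of squares). *For $d\ge1$, there is an instance with $2^{d+2}-2$ vertices and $OPT_k/OPT\ge2-k/d$.*

Each cell is a 4-cycle $s,p,t,p'$. The cells form a complete binary tree with depths $0,\dots,d-1$, the children being attached at $p$ and $p'$. A cell of depth $i$ has edges of length $2^{-i}$. Knots are attached at $p$ and $p'$ in every cell of depth $d-1$. There are $2^d-1$ cells and $2^d$ knots.

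The legs $s,p,t$ and $t,p',s$ in every cell, together with the exchanges in the knots, form a plan of length $4d$. Thus $OPT\le4d$.

Given a $k$-route, call a point $p$ or $p'$ *bad* if its cell is idle for some knot beyond it. By Lemma 3.4, a trace has at least four edges carrying the objects of its cell, and two further edges at each bad point. No edge is incident with both $p$ and $p'$, so no edge is counted twice. Hence the route has length at least $4d$, plus $2^{1-i}$ for each bad point in a cell of depth $i$.

There are $2^{d-1-i}$ knots beyond such a point. Distribute its contribution equally among them, giving $4/2^d$ to each. Every knot is beyond at least $d-k$ bad points. The contributions therefore total at least $4(d-k)$, and $OPT_k\ge8d-4k$.

**Example 3.6** (a chain of paths). *For $M\ge1$, there is an instance on a tree with $2M+2$ vertices and $OPT_k/OPT\ge\frac32-\frac k{2M}$.*

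Take $M$ cells, each a path $s,p,t$ with unit edges. Attach each cell after the first at the point $p$ of its predecessor, and attach a knot at the point $p$ of the last cell. The legs $s,p,t$ and $t,s$ give $OPT\le4M$.

By Lemma 3.4, every trace has length at least 4, and at least 6 if its cell is idle for the knot. Hence $OPT_k\ge4M+2(M-k)$.

**Example 3.7** (a chain of hexagons). *For $M\ge1$, there is an instance with $6M+2$ vertices and $OPT_k/OPT\ge\frac53-\frac{2k}{3M}$.*

Take $M$ cells, each a 6-cycle $s,u,p,v,t,w$ with unit edges. Chain them through the points $p$ as in Example 3.6, ending with a knot $X$. In every cell, also attach knots at $u$ and $v$. The legs $s,u,p,v,t$ and $t,s$ give $OPT\le6M$.

Every trace visits $s,u,p,v,t$. If it uses all six edges of its cell, its length is at least 6. Otherwise it is a closed walk that visits five points of a path, and its length is at least 8. Thus every trace has length at least 6.

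We claim that the trace on a cell idle for $X$ has length at least 10. The subwalk in Lemma 3.4 has at least four edges, and at least four other edges carry the objects of the cell. A closed walk on a hexagon has even length, so it remains to exclude length 8.

If the length were 8, the two objects would be carried exactly along $s,w,t$ and $t,w,s$. The remaining four edges would form the subwalk. Since the trace enters each point as often as it leaves it, this subwalk would be closed. It would then be $s,u,p,u,s$ or $t,v,p,v,t$, leaving $v$ or $u$ unvisited. This contradiction proves the claim, and $OPT_k\ge6M+4(M-k)$.

**Theorem 3.8.** *Formula (1.1) holds uniformly in $k$. Moreover:*

*(i) If $n=2^{d+2}-2$ for an integer $d\ge1$, and $k\le d/3$, then $\rho(n,k)=2-\frac kd$.*

*(ii) If $n$ is even and $\frac{n-2}6\le k\le\frac{n-2}2$, then $\rho(n,k)=\frac32-\frac k{n-2}$.*

*Proof.* Let $F$ be the maximum in (1.1). Apply Theorem 3.3(i) when $k\le D$, and Theorem 3.3(ii) when $k\ge D$. Since $D\le\log n$, both give $\rho(n,k)\le F+4D/n$.

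The three examples give

$$\rho(n,k)\ge\max\left\{2-\frac{k}{\lfloor D\rfloor},\ \ \frac53-\frac{2k}{3\lfloor (n-2)/6\rfloor},\ \ \frac32-\frac{k}{2\lfloor (n-2)/2\rfloor},\ \ 1\right\}, \tag{3.4}$$

where the second term is omitted if $n<8$.

Since $\lfloor D\rfloor>\log n-3$, the first term is within $3/\lfloor D\rfloor$ of the first term of $F$ when $k\le\log n$. The second and third terms are within $O(1/n)$ of their counterparts when $k\le n$. Outside these ranges, the corresponding terms of $F$ are below 1. This proves (1.1).

Statements (i) and (ii) follow by comparing (3.4) with parts (i) and (iii) of Theorem 3.3, respectively. ■

**Corollary 3.9.** *Let $K(n,r)$ be the least $k$ such that $\rho(n,k)\le r$. Then*

$$K(n,r)=\begin{cases}(2-r)\log n+O(1), & 5/3\le r\le2,\\[4pt] \dfrac{5-3r}{12}\,n+O(\log n), & 13/9\le r<5/3,\\[8pt] \dfrac{3-2r}{2}\,n+O(\log n), & 1\le r\le13/9.\end{cases}$$

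*Proof.* For $5/3\le r\le2$, inequality (3.4) and Theorem 3.3(i) give

$$(2-r)\lfloor D\rfloor\le K(n,r)\le\lceil(2-r)D\rceil.$$

For $1\le r<5/3$, put $\gamma=\max\{(5-3r)/12,\ (3-2r)/2\}$. Inequality (3.4) and Theorem 3.3(ii) give

$$\gamma n-O(1)\le K(n,r)\le\lceil D+\gamma(n-2)\rceil.$$

The two expressions defining $\gamma$ are equal at $r=13/9$. ■

The plan in Example 3.7 carries objects the long way around the hexagons. On a tree such detours are unnecessary, and the constant $5/3$ disappears.

**Theorem 3.10.** *Restrict the instances to those in which $c$ is the path metric of a tree with vertex set $V$. For $k\ge\frac12\log n$, the supremum of $OPT_k/OPT$ is at most $3/2$ and equals*

$$\max\left\{\frac32-\frac kn,\ 1\right\}+O\!\left(\frac{\log n}{n}\right).$$

*Proof.* Example 3.6 gives the lower bound.

For the upper bound, simplify an optimal route as in the first paragraph of the proof of Theorem 2.2, and expand its edges into tree paths. Consider an object moved from $s$ to $t$. For each edge of the tree path from $s$ to $t$, retain the first traversal of that edge that carries the object. These traversals occur in order and point toward $t$. All other edges carrying the object can therefore be turned into deadheadings. Nondroppable objects are unaffected.

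Every object now moves along a shortest path, and Theorem 2.2 preserves this property. By Lemma 2.4, $h\le L/2$ in every round, and so $\Delta\le(q_1+q_2)L/2$.

The proof of Theorem 3.3(i) now gives the ratio $\max\{2-k/D,\,3/2\}$, which equals $3/2$ for $k\ge D/2$. For $k\ge D$, the proof of Theorem 3.3(ii) gives $\max\{\frac32-\frac{k-D}{n-2},\,1\}$. Together these prove the theorem. ■

## 4. FINAL REMARKS

We have asked how much storage a route needs. Anily and Hassin [3] ended by asking where drops should be made when every point of the Euclidean plane is available. Theorem 2.2 also gives a short answer to that question. It resembles Hanan's theorem [10] on rectilinear Steiner trees.

**Theorem 4.1.** *Let $V$ lie in the Euclidean plane, and allow any points of the plane to be used as additional empty vertices. There is an optimal route in which every drop occurs at a point of $V$ or at the crossing of two nonparallel segments with endpoints in $V$.*

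*Proof.* Call a visited point outside $V$ a *Steiner point*. Apply Theorem 2.2 to any route, and merge consecutive deadheadings within each round. Steiner points then occur only as stops and as the corresponding bases. The ends of all legs lie in $V$, so there are at most $|V|/2$ rounds.

Apart from the positions of the Steiner points, there are finitely many such plans. For each of them, every choice of positions gives a route. Its length is continuous in the positions and tends to infinity with them. Hence an optimal route exists.

Take an optimal route with the fewest Steiner points, and put it in this form. Bases are distinct, so each Steiner point $p$ is incident with exactly four edges, all of positive length. Two lie on a leg, and the other two begin and end the round based at $p$.

By optimality, the unit vectors $u_1,\dots,u_4$ from $p$ along these edges sum to zero. They therefore form two opposite pairs. This is immediate if $u_1+u_2=0$. Otherwise it holds because a nonzero vector in the plane is the sum of at most one unordered pair of unit vectors, so that $\{u_1,u_2\}=\{-u_3,-u_4\}$.

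If all four edges were collinear, we could slide $p$ along their line until it met a neighbor. This would preserve the length and remove a Steiner point. Thus the edges at $p$ lie on two distinct lines.

Follow either line from $p$ in either direction. At each Steiner point reached, the opposite edge continues the line, so we eventually reach a point of $V$. Hence $p$ is a crossing of the required kind. ■

The planar problem thus reduces to an ordinary swapping problem with $O(|V|^4)$ additional empty vertices.

Two questions about storage remain open. First, our extremal instances are built on graphs, and we have not determined the worst-case ratio on the line or in the plane. Second, they use as many types as vertices. When types repeat, a drop can sometimes be replaced by delivering one object and later picking up another of the same type. It would be interesting to know what replaces (1.1) when the number of types is fixed.
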